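# Shapes with the Same Mean Persistence – A Case for Universal Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwitt et al. made the persistence scale space kernel universal by exponentiating it, so that a two-sample test compares distributions of persistence diagrams rather than means. We ask whether this is ever necessary for diagrams of random points on a shape, where a mean is available for every sample size. It is, and no fixed polynomial can replace the exponential. For every $m$, we construct two smooth, closed, connected surfaces whose Čech and Vietoris–Rips diagrams have exactly the same moments up to order $m$, in all homological dimensions and for all sample sizes, although their distributions differ. The mean persistence landscapes agree as well. We also determine which power series in the kernel, with nonnegative coefficients, are universal on diagrams with at most $N$ points: those with a constant term and at least $N$ further terms.

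## 1 Introduction

A common way to compare two shapes is to draw point samples from each, compute persistence diagrams, and run a two-sample test. Many such tests compare means of summaries, such as persistence landscapes [3], Betti curves, or the feature map of the persistence scale space (PSS) kernel $k_\sigma$ [15]. Kwitt et al. [12] showed that $\exp(k_\sigma)$ is universal on diagrams of bounded size. Their test therefore compares entire distributions.

For arbitrary random diagrams, the distribution clearly carries more information than the mean. Diagrams of independent points on a shape are far from arbitrary, however. A single shape produces a mean diagram for every sample size and every homological dimension. The means for two points already give the distribution of distances, and those for large samples recover the persistent homology of the shape. One might therefore expect all these means together to determine the distributions, perhaps with the help of covariances. Are there shapes for which the exponential is really needed?

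**Contribution.** We show that there are. For every even $m$, Theorem 2 provides two closed, connected surfaces in $\mathbb R^{m+2}$ that no polynomial of degree $m$ in $k_\sigma$ separates, at any scale and any sample size. The kernel $\exp(k_\sigma)$ separates them for all samples of at least $m+2$ points. Theorem 1 determines exactly which terms of the exponential series can be dropped on diagrams with at most $N$ points. We also give examples in $\mathbb R^3$, and two non-congruent spheres that even a universal kernel cannot separate.

**Related work.** Mean diagrams of random point clouds were studied by Chazal and Divol [5]. Han et al. [11] test for their equality and stress that this is weaker than equality in distribution. Bagchi et al. [2] illustrate the difference with an explicit pair of abstract random diagrams.

For independent samples, the closest results are asymptotic. Vishwanath et al. [18] find families of densities with the same limiting Betti numbers in the thermodynamic regime. Fleckenstein and Hellmer [8] characterize the densities with the same limiting mean Euler characteristic curve. Exact coincidences are known for samples of two points, that is, for distance distributions [13, 14, 16]. We are not aware of earlier shapes whose mean diagrams agree for all sample sizes while their distributions differ.

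On the kernel side, the proof in [12] uses a theorem of Christmann and Steinwart [6] that requires all Taylor coefficients to be positive. It is classical that a point process with at most $N$ points is determined by its *first* $N$ moment measures [7]. Theorem 1 shows that any $N$ of them suffice.

Several ingredients of our constructions are borrowed. Reflecting a bump is the textbook way to obtain isometric, non-congruent surfaces. Hiding a global parity from local statistics is in the spirit of Cai et al. [4]. Our positivity argument is Griffiths' inequality [10] for an Ising chain. Related splittings of persistent homology are known for metric gluings [1] and, in dimension one, for long wedges [17].

**Organization.** Section 2 fixes notation, and Section 3 proves the two theorems. Section 4 contains further examples. Section 5 discusses what remains open.

## 2 Background

**Filtrations and diagrams.** Let $X\subset\mathbb R^d$ be finite. For a simplex $\tau\subseteq X$, let $f(\tau)$ be its diameter (Vietoris–Rips) or the diameter of its smallest enclosing ball (Čech). Put $\mathcal K_s(X)=\{\tau: f(\tau)\le s\}$. Everything below holds for both filtrations and any field of coefficients.

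We discard the single infinite bar and regard diagrams as counting measures on pairs $(b,d)$ with $b<d$. We write $D(X)$ for the diagrams of all dimensions together, with each point labeled by its dimension. The 0-dimensional deaths $\ell_1,\ell_2,\dots$ are the edge lengths of a minimal spanning tree. For $r\le s$, the *persistent Betti number* $\beta_q^{r,s}$ counts the $q$-dimensional points with $b\le r$ and $d>s$.

**Moments.** For a finite signed measure $\nu$ on diagrams of bounded size, the $j$-th *moment measure* is
$$\Lambda_j(\nu)=\int F^{\otimes j}\,d\nu(F).$$
Thus $\Lambda_0$ is the total mass, and $\Lambda_1$ of a probability measure is its mean diagram. For the law of $D(X)$, these measures include mixed moments between different dimensions.

**Kernels.** Let $\Omega$ be the half-plane above the diagonal, $\bar F$ the mirror image of a diagram $F$, and $g_\sigma(x)=(4\pi\sigma)^{-1}e^{-\|x\|^2/4\sigma}$. The PSS feature map and kernel [15] are
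$$\Phi_\sigma(F)=g_\sigma*(F-\bar F),\qquad k_\sigma(F,G)=\langle\Phi_\sigma(F),\Phi_\sigma(G)\rangle_{L^2(\Omega)}.$$
Fix $N\ge1$ and $R>0$, and let $\mathcal S$ be the set of diagrams with at most $N$ points, all in $[-R,R]^2$. In the 1-Wasserstein metric, $\mathcal S$ is compact, $k_\sigma$ is continuous, and $\exp(k_\sigma)$ is universal [12, Section 3].

A continuous kernel $k$ on $\mathcal S$ is *characteristic* if
$$\iint k\,d\nu\,d\nu>0\tag{1}$$
for every nonzero finite signed measure $\nu$ of total mass zero. For $\nu=P-Q$, the integral is the squared maximum mean discrepancy (MMD) [9]. By the Hahn–Banach and Riesz theorems, $k$ is *universal* exactly if (1) holds for every nonzero $\nu$.

## 3 How much of the exponential is needed?

We first identify what a single power of the kernel measures.

**Proposition 1.** *For every finite signed measure $\nu$ on $\mathcal S$ and every $j\ge0$, we have $\iint k_\sigma^j\,d\nu\,d\nu\ge0$, with equality if and only if $\Lambda_j(\nu)=0$.*

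*Proof.* The case $j=0$ is clear. Otherwise, the integral is the squared norm of $u=\int\Phi_\sigma(F)^{\otimes j}d\nu(F)$ in $L^2(\Omega^j)$. We have $u=g_\sigma^{\otimes j}*\tilde\Lambda$, where $\tilde\Lambda$ extends $\Lambda_j(\nu)$ oddly across the diagonal in each variable. Since $u$ is odd in each variable, it vanishes on $\Omega^j$ exactly if it vanishes everywhere. The Fourier transform of $g_\sigma$ has no zeros, so this is equivalent to $\tilde\Lambda=0$. $\square$

**Theorem 1.** *Let $K(t)=\sum_j a_jt^j$, with all $a_j\ge0$, converge at $\max_{F\in\mathcal S}k_\sigma(F,F)$. Then $K(k_\sigma)$ is characteristic on $\mathcal S$ if and only if at least $N$ of the coefficients $a_1,a_2,\dots$ are positive. It is universal if and only if, in addition, $a_0>0$.*

*Proof.* By Proposition 1, inequality (1) fails for $\nu$ exactly if $\Lambda_j(\nu)=0$ whenever $a_j>0$.

Suppose that $\Lambda_{e_i}(\nu)=0$ for exponents $1\le e_1<\dots<e_N$. Let $\nu_s$ be the restriction of $\nu$ to diagrams with exactly $s$ points. We show by induction that $\nu_j=0$ for $j=1,\dots,N$, so assume that $\nu_1=\dots=\nu_{j-1}=0$. For $i\ge j$ we have $e_i\ge j$, and the marginal of $\Lambda_{e_i}(\nu)$ on the first $j$ variables is
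$$\sum_{s=j}^N s^{e_i-j}\Lambda_j(\nu_s)=0.$$
The matrix $(s^{e_i-j})_{j\le i,s\le N}$ is nonsingular by Descartes' rule of signs. Hence $\Lambda_j(\nu_j)=0$, and taking marginals gives $\Lambda_l(\nu_j)=0$ for all $l\le j$.

For a diagram $F$ with $j$ points, let $F^{(j)}$ be the counting measure of its $j!$ orderings. By inclusion–exclusion, $F^{(j)}$ is a fixed linear combination of images of the measures $F^{\otimes l}$, $l\le j$, under maps that repeat coordinates. Thus $\int F^{(j)}d\nu_j=0$. Forgetting the order sends $F^{(j)}$ to $j!\,\delta_F$, so $\nu_j=0$.

It follows that $\nu$ is concentrated on the empty diagram, and it vanishes if also $\Lambda_0(\nu)=0$. This proves both sufficiency claims.

Conversely, consider the $N+1$ diagrams $s\delta_p$, $0\le s\le N$, for a fixed point $p$. For measures on these diagrams, each condition $\Lambda_j(\nu)=0$ is one linear equation. If fewer than $N$ of $a_1,a_2,\dots$ are positive, there is a nonzero solution of total mass zero. If $a_0=0$, then (1) fails for the point mass at the empty diagram. $\square$

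In particular, $k_\sigma$ is never universal for the Wasserstein metric, a point left open in [12]. The kernel $(1+k_\sigma)^m$ is universal exactly for $m\ge N$.

The obstructions in this proof are artificial distributions that depend on $N$. Our main result replaces them by a single pair of surfaces that works for all sample sizes.

**Theorem 2.** *Let $m\ge2$ be even. There are smooth, closed, connected surfaces $M_+,M_-\subset\mathbb R^{m+2}$ for which the laws $P_n^\pm$ of the diagram of $n$ independent uniform points have the following properties.*

1. *$\Lambda_j(P_n^+)=\Lambda_j(P_n^-)$ for all $n$ and all $j\le m$.*
2. *For all $n$, any $m/2$ persistent Betti numbers have the same joint law under $P_n^+$ and $P_n^-$.*
3. *The laws of the 0-dimensional diagram differ for every $n\ge m+2$.*

*For $m=2$, the surfaces can be taken to be embedded spheres.*

The proof rests on a decomposition of the diagram of a point cloud in a thin tube. Let $X\subset\mathbb R\times U$ be finite, where $U$ is convex and has diameter at most 1. We call the first coordinate $t_x$ of a point its *position*. The *span* of a set of points is the smallest closed interval containing their positions.

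A *gap* is an interval $(t^-,t^+)$ of length greater than 3 between consecutive positions. The gaps divide $X$ into *blocks*. The *zone* of a gap consists of the points with positions in $(t^--1,t^++1)$. We write $D^*$ for the part of a diagram with deaths greater than 3.

**Proposition 2.** *In this setting,*
$$D(X)=\sum_{\text{blocks }B}D(B)+\sum_{\text{zones }Z}D^*(Z).\tag{2}$$
*The diagram of a block is determined by the positions of its points and by the distances between those pairs whose positions differ by at most 5.*

*Proof.* Let $\tau$ be a simplex with span $[\alpha,\beta]$. Say that $y\in X$ is *inside* $\tau$ if $\alpha+1\le t_y\le\beta-1$. In that case, every $c\in\mathbb R\times U$ satisfies
$$\|y-c\|\le|t_y-t_c|+1\le\max\{|\alpha-t_c|,|\beta-t_c|\}\le\max_{x\in\tau}\|x-c\|.$$
Take for $c$ a vertex of $\tau$, or the center of its smallest enclosing ball, which lies in the convex hull of $\tau$. This gives $f(\tau\cup\{y\})=f(\tau)$ for both filtrations.

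The simplices with no point of $X$ inside form a complex $\mathcal L(X)$ that depends only on the positions. Put $\mathcal L_s=\mathcal L\cap\mathcal K_s$. We build $\mathcal K_s$ from $\mathcal L_s$ by adding all simplices with a given span at once, in order of increasing span length. At each step, one point $y$ is inside all the new simplices, and adding or removing $y$ changes neither their span nor their filtration value. Joining with $y$ is therefore a contraction of the relative chain complex of that step. Hence the inclusions $\mathcal L_s\subseteq\mathcal K_s$ induce isomorphisms in homology, and $\mathcal L$ has the same diagram as $\mathcal K$.

In a block, every simplex with span longer than 5 has a point inside. This proves the second claim.

Now fix a gap. Let $X^\pm$ be the parts of $X$ on its two sides, and let $Z=Z^-\cup Z^+$ be its zone. A simplex crossing the gap belongs to $\mathcal L(X)$ exactly if it lies in $Z$. Thus
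$$\mathcal L_s(X)=\mathcal L_s(X^-)\cup\mathcal K_s(Z)\cup\mathcal L_s(X^+).$$
For $s\le3$, no simplex crosses the gap, and this is the disjoint union of the two outer terms. For $s\ge3$, the three terms are glued along the full simplices on $Z^-$ and $Z^+$, because $f(Z^\pm)\le2\sqrt2<3$.

By Mayer–Vietoris, for $s\ge3$ the inclusions identify the homology in positive dimensions with the direct sum of the homologies of the three terms. The middle summand vanishes at $s=3$, so the persistence modules split. In dimension 0, the Betti number for $s\ge3$ is the sum of the three Betti numbers minus 2. Together, these facts give $D(X)=D(X^-)+D^*(Z)+D(X^+)$. Induction on the number of gaps yields (2). $\square$

The next observation lets us compare laws at a single sample size.

**Proposition 3.** *For uniform samples from a compact smooth surface, possibly with piecewise smooth boundary, the law of the 0-dimensional diagram of $n+1$ points determines that of $n$ points.*

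*Proof.* Condition on the smallest death being less than $\delta$, and delete that death. We claim that the resulting law converges weakly, as $\delta\to0$, to the law for $n$ points.

A given pair of points is within distance $\delta$ with probability of order $\delta^2$, while this happens for two different pairs with probability $O(\delta^4)$. By symmetry, we may therefore condition on $\|x_n-x_{n+1}\|<\delta$ instead. Then $(x_1,\dots,x_n)$ has a density proportional to $\delta^{-2}\mu(B(x_n,\delta))$, where $\mu$ is the uniform measure. This function is bounded and converges almost everywhere to a positive constant. The claim follows, since the sorted edge lengths of a minimal spanning tree depend continuously on the points. $\square$

**Folded surfaces.** Let $M\subset\mathbb R\times\mathbb R^k$ be a compact surface with points $(t,v)$, where $\|v\|\le1/4$. Choose multiples $T_0<T_1<\cdots$ of 10, and call the intervals $I_a=[T_a,T_a+1]$ of positions *slabs*. Let $\varphi:\mathbb R\to[0,1/8]$ be smooth, positive on $(0,1)$, and zero elsewhere. Given monomials $\pi_a$ and signs $\epsilon=(\epsilon_a)$, let $M_\epsilon\subset\mathbb R^{k+2}$ be the graph over $M$ of
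$$h_\epsilon=\sum_a\epsilon_ah_a,\qquad h_a(t,v)=\varphi(t-T_a)\,\pi_a(v).$$

The $h_a$ have disjoint supports, so the Riemannian metric induced on $M$ does not depend on $\epsilon$. Uniform samples from all the $M_\epsilon$ can thus be obtained by lifting one sample from a fixed measure $\mu$ on $M$. The squared distance between the lifts of $x$ and $y$ is
$$\|x-y\|^2+h_\epsilon(x)^2+h_\epsilon(y)^2-2h_\epsilon(x)h_\epsilon(y).\tag{3}$$
It depends on $\epsilon$ only if $x$ and $y$ lie in different slabs $I_a,I_{a'}$, and then only through $\epsilon_a\epsilon_{a'}$.

Proposition 2 applies to the lifted sample. Different slabs are at least 9 apart, so each half of a zone meets at most one slab. We call a zone a *link* between $a$ and $a'$ if its halves contain points of $I_a$ and $I_{a'}$, respectively. We obtain the following property.

**(L)** *In (2), the term of a link between $a$ and $a'$ depends on $\epsilon$ only through $\epsilon_a\epsilon_{a'}$. All other terms are independent of $\epsilon$.*

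*Proof of Theorem 2.* We take $k=m$, use $T_a=10\cdot2^a$ for $a=0,\dots,m+1$, and set
$$\pi_0=1,\qquad \pi_a=v_a\ \ (1\le a\le m),\qquad \pi_{m+1}=v_1\cdots v_m.$$
We need a closed connected surface $M$ that is invariant under each reflection $v_j\mapsto-v_j$. It must also contain, over the interior of each slab, a point with $v_1\cdots v_m\ne0$.

For $m=2$, a long thin ellipsoid will do. For $m\ge4$, let $l_1,\dots,l_m\ge0$ be affine inequalities defining a convex $m$-gon, and consider
$$\{(p,v)\in\mathbb R^2\times\mathbb R^m: v_j^2=l_j(p)\text{ for all }j\}.$$
This is a smooth surface, because at most two of the $l_j$ vanish at a point of the polygon, and their gradients are then independent. It is compact and connected, being $2^m$ copies of the polygon glued along edges. Since $p$ is an affine function of the $v_j^2$, the map $(p,v)\mapsto(p_1,v)$ embeds it. Stretching and translating the first coordinate, and shrinking $v$, gives $M$.

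Let $M_\pm$ be surfaces $M_\epsilon$ with $\prod_a\epsilon_a=\pm1$.

*Symmetry.* The measure $\mu$ is invariant under $v_j\mapsto-v_j$. Up to a congruence of the lifted sample, this reflection has the same effect as flipping $\epsilon_j$ and $\epsilon_{m+1}$. Flipping all $m+2$ signs is also a congruence. As $m$ is even, these operations generate all flips of an even number of signs. The law of the distance matrix of the lifted sample is therefore invariant under even flips. This remains true conditionally on the positions.

*Claim 1.* Condition on the positions. The points remain independent, and the blocks and zones become fixed sets of indices, which we call *pieces*. Expand $D^{\otimes j}$ using (2). It then suffices to show that, for any family of at most $m$ pieces, the joint law of their terms does not depend on $\epsilon$. Subfamilies with no common index are independent, so we may assume that the family is connected through common indices.

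Suppose that some $a$ is not an end of any link in the family. By (L), flipping $\epsilon_a$ changes nothing. This flip and the even flips generate all flips, and we are done.

It remains to exclude the case in which every $a$ is an end of a link in the family. In that case, the union of the spans of the pieces is an interval meeting $I_0$ and $I_{m+1}$. It contains the $m+1$ numbers $T_0+5,\dots,T_m+5$. Since there are at most $m$ pieces, one span contains two consecutive numbers in this list. It therefore contains $[T_a-5,T_a+5]$ for some $1\le a\le m$.

On the other hand, $a$ is an end of a link, so some gap has an endpoint $e\in(T_a-1,T_a+2)$. The piece in question cannot be a block, since the span of a block has no gap endpoint in its interior. It cannot be a zone either, since its gap would then contain $e$, which is the position of a sample point. This is a contradiction.

*Claim 2.* The gap of a link between $a<a'$ is longer than $T_{a'}-T_a-3$, and its zone has a span shorter than $T_{a'}-T_a+3$. All deaths and all nonzero births in its term thus lie in
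$$J_{aa'}=(T_{a'}-T_a-3,\ T_{a'}-T_a+5).$$
The term has exactly one point born at 0. Its contribution to $\beta_q^{r,s}$ can therefore depend on $\epsilon$ only if $s\in J_{aa'}$.

The differences $T_{a'}-T_a$ are distinct multiples of 10, so these intervals are disjoint. Hence $m/2$ persistent Betti numbers together depend on at most $m$ of the $m+2$ signs. Their joint law is invariant under flipping one of the remaining signs, and under even flips. It is thus independent of $\epsilon$.

*Claim 3.* By Proposition 3, it suffices to treat $n=m+2$. Consider the statistic
$$\Psi=\exp\Big(-\sum_i\ell_i^2\Big)\tag{4}$$
of the 0-dimensional diagram. By symmetry, its expectation has the form $A+B\prod_a\epsilon_a$. Here $B$ is the expectation of $\Psi\prod_a\epsilon_a$ over both the sample and independent uniform signs. We show that $B>0$.

Samples that miss a slab contribute zero to $B$. The others have exactly one point $x^a=(t^a,v^a)$ in each slab, and by (2) their deaths are the distances between consecutive points. Writing $h_a=h_a(x^a)$, we get
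$$\Psi=w\prod_{a=0}^m e^{2\epsilon_a\epsilon_{a+1}h_ah_{a+1}}\ \prod_{j=1}^m\prod_{a=0}^m e^{2v_j^av_j^{a+1}},$$
where $w>0$ depends neither on $\epsilon$ nor on the signs of the $v_j^a$.

Let $S\subseteq\{0,\dots,m+1\}$ have even size, and let $\eta_a$ be independent uniform signs. Exactly one set $E$ of edges $(a,a+1)$ of the path has $S$ as its set of vertices of odd degree. Expanding each exponential into $\cosh$ and $\sinh$ gives, for real $z_a$,
$$\mathbf E\Big[\prod_{a\in S}\eta_a\prod_{a=0}^m e^{2\eta_a\eta_{a+1}z_az_{a+1}}\Big]=\prod_{E}\sinh(2z_az_{a+1})\prod_{E^c}\cosh(2z_az_{a+1})=\omega\prod_{a\in S}z_a.\tag{5}$$
The factor $\omega\ge0$ depends only on the $|z_a|$, and it is positive if no $z_a$ vanishes.

First apply (5) with $\eta=\epsilon$, $z_a=h_a$ and $S=\{0,\dots,m+1\}$. This produces $\prod_a h_a$, which equals $\prod_j v_j^jv_j^{m+1}$ times a nonnegative function of the positions. Next fix $j$. By the invariance of $\mu$, we may multiply the numbers $v_j^0,\dots,v_j^{m+1}$ by independent signs and average. By (5) with $S=\{j,m+1\}$, the factors involving these signs become a nonnegative multiple of $(v_j^jv_j^{m+1})^2$.

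After doing this for every $j$, the integrand is nonnegative. It is positive on the nonempty open set where no $h_a$ and no $v_j^a$ vanishes. Hence $B>0$. $\square$

**Remark.** The two theorems answer our question. Let $K$ be entire, with nonnegative coefficients. If $K$ is not a polynomial, then $K(k_\sigma)$ separates any two different laws of sampled diagrams from compact shapes, at any fixed sample size. If $K$ is a polynomial, there is a pair of surfaces with different laws on which its MMD vanishes for every $\sigma$, every homological dimension and every sample size. The same failure affects polynomials of bounded degree in any additive summary, such as persistence images, Betti curves or Euler characteristic curves.

**Relation to persistence landscapes.** Landscapes are not additive, but they satisfy
$$\lambda_i(t)=\int_0^\infty\mathbf 1\{\beta_q^{t-u,t+u}\ge i\}\,du.$$
By Claim 2, their moments up to order $m/2$ agree on $M_+$ and $M_-$. Already for $m=2$, we obtain two spheres in $\mathbb R^4$ with the same mean landscapes, and the same means and covariances of PSS functions, for all sample sizes.

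## 4 Examples

We first give three examples that fit into $\mathbb R^3$, where the experiments of [12] take place. We then show that equality in distribution is itself weaker than congruence.

### 4.1 Shapes in three dimensions

**A ribbon with three ridges.** Fold the rectangle $M=[-5,100]\times[-\frac14,\frac14]$ with $T_a=10a$ and $\pi_a=1$ for $a=0,1,2$, using $\epsilon=(1,\pm1,-1)$. The two ribbons differ only in the direction of the middle ridge.

**Proposition 4.** *The ribbons have the same mean diagrams for all $n$, and different laws for all $n\ge3$.*

*Proof.* By (L), only links between $a$ and $a+1$, for $a=0,1$, depend on the middle sign. Let $\Theta_a(\eta)$ be the expected contribution of such a link when $\epsilon_a\epsilon_{a+1}=\eta$. Both the presence of the link and its term are determined by the sample points with positions in $(10a-1,10a+12)$. The restrictions of $\mu$ to these two windows are translates, so $\Theta_0=\Theta_1$. The total contribution is $\Theta_0(1)+\Theta_0(-1)$ for both ribbons.

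For $n=3$, consider the statistic that equals the smaller death if the larger death exceeds 85, and zero otherwise. It can depend on the middle sign only if one point lies in $I_1$ and another in $I_0$ or $I_2$. With points in $I_1$ and $I_2$, both deaths are at most 81. With points in $I_0$ and $I_1$, a death above 85 occurs with positive probability, and it does not depend on the middle sign. By (3), the smaller death is then almost surely strictly smaller for $\epsilon_1=1$ than for $\epsilon_1=-1$. The expectations differ, and Proposition 3 extends the conclusion to all $n\ge3$. $\square$

**Three eggs.** The next example adapts the homometric sets $A+B$ and $A-B$ [16]. Let $Y$ be a bounded random vector in $\mathbb R^d$ without atoms, whose first coordinate $\xi$ has a nonzero third central moment. For instance, $Y$ may be uniform on a suitable egg-shaped solid, or on its boundary. Let $T$ be independent of $Y$ and uniform on $\{0,10,30\}$, and let $\mu_\kappa$ be the law of $Te_1+\kappa Y$.

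**Proposition 5.** *For small $\kappa>0$, the measures $\mu_\kappa$ and $\mu_{-\kappa}$ give the same mean diagrams for all $n$, and different laws for $n=3$.*

*Proof.* The blocks are the occupied clusters, and their diagrams do not depend on the sign of $\kappa$. A zone has the form $(te_1+\kappa S)\cup(t'e_1+\kappa S')$, where $S$ and $S'$ are the values of $Y$ in two consecutive occupied clusters. A point reflection maps it to $(te_1-\kappa S')\cup(t'e_1-\kappa S)$. Given that these two clusters form a zone, $S$ and $S'$ are exchangeable. The means therefore agree by (2).

For $n=3$, both deaths exceed 3 exactly if each cluster contains one point. Then $\ell_1=10+\kappa(\xi_2-\xi_1)+O(\kappa^2)$ and $\ell_2=20+\kappa(\xi_3-\xi_2)+O(\kappa^2)$. The conditional mean of $(\ell_1-10)^2(\ell_2-20)$ is $-\kappa^3\mathbf E(\xi-\mathbf E\xi)^3+O(\kappa^4)$, which changes sign with $\kappa$. $\square$

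**A fixed sample size.** A sample of $n$ points has $N=n-1$ deaths in dimension 0. Nonuniform sampling in $\mathbb R^3$ already requires the full degree $N$ given by Theorem 1. We use resonant frequencies, as in examples for higher-order autocorrelations [19].

**Proposition 6.** *For every $n\ge3$, there are two smooth positive densities on an ellipsoid in $\mathbb R^3$ whose $n$-point diagrams have the same moments up to order $n-2$, but different laws.*

*Proof.* Take an ellipsoid of revolution about the $t$-axis, with cylindrical coordinates $(t,r,\theta)$ and $r\le1/4$, whose positions cover $[0,10n+10]$. Put $p_a=(n+1)^a$ for $1\le a<n$, and $p_n=-(p_1+\dots+p_{n-1})$. Relative to the uniform measure, the densities are
$$1+\sum_{a<n}\varphi(t-10a)\cos p_a\theta\ \pm\ \varphi(t-10n)\cos p_n\theta.$$

Expand the joint density of the sample into exponentials and average it over a common rotation, which preserves the diagram. Each term has total frequency $\sum c_ap_a$, with integers satisfying $\sum|c_a|\le n$. It depends on the sign $\pm$ only if $c_n$ is odd. It survives the averaging only if $\sum_{a<n}(c_a-c_n)(n+1)^a=0$. Since $|c_a-c_n|\le n$, these two conditions force $c_1=\dots=c_n=\pm1$.

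The difference of the two laws is thus a positive multiple of the image, under $D$, of the signed density
$$\prod_{a=1}^n\varphi(t^a-10a)\,\cos\Big(\sum_{a<n}q_a\phi_a\Big),\qquad \phi_a=\theta^a-\theta^{a+1},\quad q_a=p_1+\dots+p_a>0.$$
Under the uniform measure, the $\phi_a$ are independent and uniform, given the positions. On the support of this density, (2) shows that the diagram consists of the $n-1$ distances between consecutive points. The $a$-th squared distance depends on the angles only through the term $-2r^ar^{a+1}\cos\phi_a$.

Each term of a moment of order at most $n-2$ omits some $\phi_a$, and so integrates to zero. For the statistic (4), the angular integral is a positive multiple of
$$\prod_{a<n}\int_0^{2\pi}\cos(q_a\phi)\,e^{2r^ar^{a+1}\cos\phi}\,d\phi.$$
Each factor is a positive multiple of a modified Bessel function at a positive argument, and is therefore positive. $\square$

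For clouds of 200 points, as in [12, Fig. 3], every polynomial in $k_\sigma$ of degree below 199 thus misses some alternative.

### 4.2 Different shapes with the same distribution

**Proposition 7.** *There are two non-congruent smooth spheres in $\mathbb R^5$ whose uniform samples have the same law of diagrams for every $n$.*

*Proof.* Let $M\subset\mathbb R\times\mathbb R^2$ be an ellipsoid of revolution with $\|v\|\le1/4$ and tips at $t=-10$ and $t=100$. Let $w_0,w_1$ be an orthonormal basis of a further plane $W$. Consider the graphs over $M$ of
$$h_\pm=\varphi(t)\,w_0+\varphi(t-10)\,w_1+\varphi(t-20)\,v_1\,(w_0\pm w_1).$$
Both induce the same measure $\mu$ on $M$, and $\mu$ is invariant under $v_1\mapsto-v_1$.

Changing the sign $\pm$ alters only distances between slabs 1 and 2. Changing the sign and also reflecting the sample alters only distances between slabs 0 and 2. A sample cannot have links of both kinds, since a link between 0 and 2 leaves slab 1 empty.

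Now reflect the sample exactly if it has a link between 1 and 2. This condition depends only on the positions, so the operation preserves $\mu^{\otimes n}$. By Proposition 2, the original sample lifted by $h_+$ and the new sample lifted by $h_-$ have the same diagram.

It remains to exclude a congruence. On either graph, the tips are the only pair at distance 110, so a congruence preserves the axis and maps cross-sections to cross-sections. The sections centered off the axis are those with $t\in(0,1)\cup(10,11)$. The congruence therefore preserves $t$ and fixes $w_0$ and $w_1$, so it preserves the projection to $W$. But the sections at $t=20.5$ project to segments parallel to $w_0+w_1$ and $w_0-w_1$, respectively. $\square$

## 5 Discussion

Even for smooth, closed, connected surfaces, and with all sample sizes available, equality of moments up to any fixed order is strictly weaker than equality of the distributions of diagrams. That in turn is strictly weaker than congruence. A non-polynomial kernel such as the one in [12] closes the first gap, and no statistic of the diagrams closes the second.

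These results concern identifiability. The examples rely on exact symmetries, and we give no bound on the number of diagrams that a test needs in order to detect their differences.

Two geometric questions remain open. First, the ambient dimension in Theorem 2 grows with $m$. Proposition 6 avoids this for one sample size at a time, but we do not know whether moments of bounded order, taken over all sample sizes, suffice in a fixed $\mathbb R^d$. Second, our examples in $\mathbb R^3$ for all sample sizes either have boundary or are disconnected. We do not know whether a closed, connected surface in $\mathbb R^3$ is determined by its mean diagrams.

## References

[1] M. Adamaszek, H. Adams, E. Gasparovic, M. Gommel, E. Purvine, R. Sazdanovic, B. Wang, Y. Wang, and L. Ziegelmeier. On homotopy types of Vietoris–Rips complexes of metric gluings. *J. Appl. Comput. Topol.*, 4, 2020.

[2] P. Bagchi, S. Majhi, A. Mitra, and Ž. Virk. Statistical inference for persistence diagrams via landmark embeddings: minimax theory and finite approximation. arXiv:2609.07691, 2026.

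[3] P. Bubenik. Statistical topological data analysis using persistence landscapes. *JMLR*, 16:77–102, 2015.

[4] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12, 1992.

[5] F. Chazal and V. Divol. The density of expected persistence diagrams and its kernel based estimation. In *SoCG*, 2018.

[6] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *NIPS*, 2010.

[7] D.J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, volume I. Springer, 2003.

[8] T. Fleckenstein and N. Hellmer. When do two distributions yield the same expected Euler characteristic curve in the thermodynamic limit? arXiv:2401.04580, 2024.

[9] A. Gretton, K.M. Borgwardt, M.J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13:723–773, 2012.

[10] R.B. Griffiths. Correlations in Ising ferromagnets. I. *J. Math. Phys.*, 8, 1967.

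[11] Y. Han, I. Kim, and J. Kim. A two-sample test on weighted persistence intensity functions in topological data analysis. arXiv:2607.20893, 2026.

[12] R. Kwitt, S. Huber, M. Niethammer, W. Lin, and U. Bauer. Statistical topological data analysis – a kernel perspective. In *NIPS*, 2015.

[13] C.L. Mallows and J.M.C. Clark. Linear-intercept distributions do not characterize plane sets. *J. Appl. Probab.*, 7, 1970.

[14] F. Mémoli and T. Needham. Distance distributions and inverse problems for metric measure spaces. arXiv:1810.09646, 2018.

[15] J. Reininghaus, S. Huber, U. Bauer, and R. Kwitt. A stable multi-scale kernel for topological machine learning. In *CVPR*, 2015.

[16] J. Rosenblatt and P.D. Seymour. The structure of homometric sets. *SIAM J. Algebraic Discrete Methods*, 3, 1982.

[17] P. Smith and V. Kurlin. Generic families of finite metric spaces with identical or trivial 1-dimensional persistence. *J. Appl. Comput. Topol.*, 8, 2024.

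[18] S. Vishwanath, K. Fukumizu, S. Kuriki, and B. Sriperumbudur. On the limits of topological data analysis for statistical inference. arXiv:2001.00220, 2020.

[19] J.I. Yellott and G.J. Iverson. Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Am. A*, 9, 1992.
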